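\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Rot}{\tilde{\Xi}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}
\begin{frontmatter}

\title{Optimal Cost of Splitting Integrators for Advanced HMC
on Long Ornstein-Uhlenbeck Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid Monte-Carlo (HMC) can be defined directly on diffusion pathspace, but its
cost grows with the length $\ell$ of the path. For the Ornstein-Uhlenbeck bridge,
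Beskos, Kalogeropoulos and Pazos argued informally that the growth is linear. We
find the best order that a change of splitting integrator can deliver for this
target. We keep the Brownian-bridge mass operator, allow any palindromic
composition of rotations and gradient kicks drawn independently of the current
path, and count gradient evaluations, in exact arithmetic, until mixing from a
warm start. If one tuning must serve all reversion parameters within a relative
tolerance $\delta\le 1/2$ of a fixed value, the optimal cost is of order
$\sqrt{\ell}+\ell/\log(1/\delta)$. Linear cost is therefore optimal at every fixed
positive tolerance, whereas exact tuning gives $\sqrt{\ell}$, the \emph{fourth}
root of the condition number. The upper bound is attained by randomised
integrators with positive steps. For the original algorithm, which takes a fixed
number of equal steps, resonances force a cost of order at least $\ell^{3}$ under
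the original scaling, and the best tuning has cost of order $\ell^{3/2}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov chain Monte-Carlo (MCMC) methods for diffusion paths face two sources of
high dimension: the mesh on which a path is represented and the length of the
path. The first can be removed by defining the sampler on a Hilbert space. This
gives the advanced versions of Random-walk Metropolis (RWM), the
Metropolis-adjusted Langevin algorithm (MALA) and Hybrid Monte-Carlo (HMC)
developed in \cite{BRSV,BPSS,BKP}. The present paper is about the second source.

Beskos, Kalogeropoulos and Pazos \cite[Section 4]{BKP} compare the three samplers
on the Ornstein-Uhlenbeck (OU) bridge of length $\ell$. They find step-sizes that
control the acceptance probability and deduce, by an explicitly informal argument,
costs $\mathcal{O}(\ell^2)$ for RWM and MALA and $\mathcal{O}(\ell)$ for HMC. Their
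integrator alternates two maps in equal steps: a rotation preserving the Brownian
bridge, and a kick by the gradient. We ask how far the cost can be reduced by
composing the same two maps in another way.

Our main contribution answers this question up to constants, for palindromic
compositions chosen independently of the current path and for mixing from a warm
start. The answer depends on how precisely the integrator is tuned. If it must
work for all reversion parameters in $[\kappa,(1+\delta)\kappa]$, with $\kappa$
fixed and $\delta\le 1/2$, the optimal number of gradient evaluations is of order
\begin{equation}
\label{eq:order}
\sqrt{\ell}+\frac{\ell}{\log(1/\delta)}\ .
\end{equation}
Thus the speed-up available over $\mathcal{O}(\ell)$ is proportional to the number
of known digits of the parameter, until it saturates at $\sqrt{\ell}$. The lower
bound holds for a wider class of samplers, which need not be Hamiltonian or
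reversible. The upper bound uses only forward steps, and assumes exact arithmetic.

A second contribution concerns the algorithm of \cite{BKP} as it stands, with a
fixed number of equal steps. In the usual sense of mixing, which is more demanding
than the informal one of \cite{BKP}, its cost is not linear. It is at least of
order $\ell^{3}$ under the scaling used there, and of order $\ell^{3/2}$ under the
best scaling.

\subsection{Connections with Earlier Work}

After preconditioning by the Brownian bridge, the OU bridge has condition number
of order $\ell^2$. Linear cost thus corresponds to the familiar square root of the
condition number. HMC with a randomised number of leapfrog steps attains this
dependence, up to dimension-dependent and logarithmic factors, for Gaussian
targets \cite{AGS} and, with a further term, for smooth strongly log-concave ones
\cite{BR}. Several results identify it as a barrier. Proposition B.1 of \cite{BR}
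does so for equal, stable leapfrog steps. Casas, Sanz-Serna and Shaw \cite{CSS}
prove, under a restriction on the step-size, that equal steps give the best
stability interval among consistent rotation/kick splittings. The query lower
bounds of \cite{Chewi,ZS} cover all algorithms, for high-dimensional Gaussian
targets constructed for the purpose. None of these results decides the question
for the spectrum of a diffusion bridge, and (\ref{eq:order}) shows that the barrier
can be passed there.

The reason is that the large eigenvalues are well separated. Placing zeros of a
polynomial at such eigenvalues is classical in the analysis of conjugate gradients
\cite{AL}, where it gives the exponent $1/2$ for a linear system with this
spectrum. Replacing eigenvalues by short intervals goes back to Greenbaum
\cite{Green}. Musco, Musco and Sidford \cite{MMS} prove a degree lower bound in
that setting for a specially chosen spectrum. A sampler has further constraints:
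it must preserve an infinite-dimensional law and, for HMC, arise from a reversible
composition of the two given maps. To build our integrators we borrow the
synthesis of ladder filters \cite{Darl} and Bode's gain-phase relation
\cite{Bode}. The recovery of a splitting from its polynomial matrix is studied in
\cite{BCM}. Our lower bound rests on Euler's product for the sine, which converts
a sum over the frequencies of the bridge into a sum over the zeros of a
polynomial.

Resonance in HMC, and randomisation as its remedy, go back to Mackenzie
\cite{Mack}. Lee, Shen and Tian \cite{LST} obtain lower bounds by choosing a
resonant Gaussian target after the tuning is fixed. In our $\ell^{3/2}$ result the
target is fixed first and the tuning is free.

Section \ref{sec:OU} collects background on the target. Section \ref{sec:alg}
defines the samplers and states the main theorem. Its lower and upper bounds are
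derived in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:equal}
treats the original algorithm, and Section \ref{sec:disc} discusses limitations
and open questions. The longer calculations are in the Appendix.

\section{The OU Bridge as a Gaussian Measure}
\label{sec:OU}

Let $\Hs=L^2([0,\ell],\R)$ and let $\Pi_0=N(0,\Cov)$ be the law of the Brownian
bridge with zero end-points. In the sine basis, $\Cov$ has eigenvalues
$\lambda_p=\ell^2/(\pi p)^2$, $p\ge1$. The OU bridge with reversion parameter
$\kappa>0$ is the law $\Pi$ given by:
\begin{equation*}
\frac{d\Pi}{d\Pi_0}(x)\propto e^{-\Phi(x)}\ ,\quad
\Phi(x)=\tfrac{\kappa^2}{2}\int_0^\ell x(u)^2\,du\ .
\end{equation*}
A gradient evaluation returns $\Cov\nabla\Phi(x)=Zx$, where $Z=\kappa^2\Cov$. We
set:
\begin{equation*}
\Lambda=\frac{\kappa\ell}{\pi}\ ,\quad z_p=\frac{\Lambda^2}{p^2}\ ,\quad
\omega_p=\sqrt{1+z_p}\ ,
\end{equation*}
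so the $z_p$ are the eigenvalues of $Z$. For a position $x\sim\Pi$ and an
independent velocity $v\sim\Pi_0$, the \emph{standardised co-ordinates}
\begin{equation*}
\xi_p=\omega_p\,x_p/\sqrt{\lambda_p}\ ,\quad \eta_p=v_p/\sqrt{\lambda_p}
\end{equation*}
are iid $N(0,1)$. We assume $\Lambda\ge 8$ throughout. The letters $c,C$ denote
positive absolute constants that may change between occurrences. We write
$\|\cdot\|$ for total variation distance between laws and for the operator norm of
matrices. Two elementary facts will be used repeatedly.

\begin{prop}
\label{prop:aff}
Suppose that under $\Pi'$ the $\xi_p$ are independent $N(0,F_p)$. A measure that
is bounded above by both $\Pi$ and $\Pi'$ has mass at most
$\prod_p\{1+(F_p-1)^2\}^{-1/32}$.
\end{prop}
\begin{proof}
We may assume all $F_p>0$. The mass is at most the Hellinger affinity
$\prod_p(1+t_p)^{-1/4}$, where $t_p=(F_p-1)^2/(4F_p)$. Since $F_p\le 2+4t_p$, we
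have $1+(F_p-1)^2\le 1+8t_p+16t_p^2\le(1+t_p)^8$.
\end{proof}

\begin{prop}
\label{prop:phase}
Let $\varphi$ be continuously differentiable on an interval $J$, with
$0<v\le\varphi'\le v'$. For $t$ uniform on $J$ and $0<\epsilon<1$:
\begin{equation*}
\Prob\,[\,|\sin\varphi(t)|\le\epsilon\,]\le
\epsilon\,\big(v'/v+2\pi/(v|J|)\big)\ .
\end{equation*}
\end{prop}
\begin{proof}
The range of $\varphi$ meets at most $v'|J|/\pi+2$ components of
$\{|\sin|\le\epsilon\}$. Each has a preimage of length at most $\pi\epsilon/v$.
\end{proof}

\section{Splitting HMC on Hilbert Space}
\label{sec:alg}

\subsection{Splitting Integrators}

The kick and the rotation of \cite{BPSS,BKP} are the maps:
\begin{equation*}
\Xi_t(x,v)=(x,\,v-t\,\Cov\nabla\Phi(x))\ ,\quad
\Rot_t(x,v)=(x\cos t+v\sin t,\,-x\sin t+v\cos t)\ .
\end{equation*}
We use the same symbols for their $2\times2$ matrices on a single mode. A
\emph{splitting integrator} $\Psi$ is a finite palindromic composition of these
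maps, with arbitrary real times. It acts on $(\xi_p,\eta_p)$ by a matrix $M_p$ of
determinant one with equal diagonal entries. As $p\to\infty$, $M_p$ is within
$\mathcal{O}(p^{-2})$ of a rotation. The energy error
\begin{equation*}
\Delta H=\tfrac12\sum_{p}\big\{\,|M_p(\xi_p,\eta_p)^{\top}|^2-\xi_p^2-\eta_p^2\,\big\}
\end{equation*}
therefore converges absolutely for $x,v\in\Hs$. Following $\Psi$ by a velocity
flip gives an involution. By Kakutani's theorem, the image of $\Pi\otimes\Pi_0$
under it has density $e^{-\Delta H}$ w.r.t.\@ $\Pi\otimes\Pi_0$. Hence the
algorithm in Table \ref{tab:alg} is reversible w.r.t.\@ $\Pi$ for each $\Psi$.

\begin{table}[!h]
\hrule\medskip
{\itshape One iteration of splitting HMC from position $x$:
\begin{enumerate}
\item[(i)] Draw a splitting integrator $\Psi$ from a prescribed law, and draw
$v\sim\Pi_0$, independently of each other and of the past.
\item[(ii)] Compute $(x^\star,v^\star)=\Psi(x,v)$.
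\item[(iii)] Move to $x^\star$ with probability $1\wedge e^{-\Delta H}$, and
otherwise remain at $x$.
\end{enumerate}}
\hrule
\caption{Splitting HMC. The law in (i) may be a point mass.}
\label{tab:alg}
\end{table}

The algorithm of \cite{BKP} takes $\Psi=\Psi_h^I$, where
$\Psi_h=\Xi_{h/2}\circ\Rot_{h^*}\circ\Xi_{h/2}$ and $h^*=2\arctan(h/2)$. The
diagonal entries of $\Psi_h$ on mode $p$ equal $1-2\omega_p^2\sin^2(h^*/2)$. When
$h^2z_p<4$, define $\theta_p\in(0,\pi)$ by
$\sin(\theta_p/2)=\omega_p\sin(h^*/2)$. Then, as in \cite[Section 4]{BKP}:
\begin{equation}
\label{eq:lf}
M_p=\mat{\cos I\theta_p}{a_p\sin I\theta_p}{-a_p^{-1}\sin I\theta_p}{\cos I\theta_p},
\quad a_p=\frac{\cos(h^*/2)}{\cos(\theta_p/2)}=\big(1-\tfrac{h^2z_p}{4}\big)^{-1/2}.
\end{equation}

\subsection{Polynomial Samplers}

The lower bound will hold for a larger class. At each iteration a
\emph{polynomial sampler} draws a \emph{plan} from a prescribed law, independently
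of the past. A plan consists of integers $n\ge1$, $m\ge2$ and finitely many real
polynomials $A_i,B_{ij}$ of degree at most $n$. Using fresh iid $v_j\sim\Pi_0$, the
sampler forms the candidates:
\begin{equation}
\label{eq:cand}
x^{i}=A_i(Z)\,x+\sum_j B_{ij}(Z)\,v_j\ ,\quad 1\le i\le m\ .
\end{equation}
It moves to one of them by any measurable, possibly randomised, rule which
preserves $\Pi$ conditionally on the plan. The iteration is charged $n$ gradient
evaluations.

Accept/reject samplers have $m=2$, one candidate being $x$. This includes advanced
RWM and MALA. It also includes splitting HMC, for which $n$ is the number of kicks
(or one, if there are none). Larger $m$ allows, for instance, a choice among the
points of a trajectory.

\subsection{The Optimal Cost}

For a polynomial sampler with kernel $P$ we define:
\begin{gather*}
\mix(P)=\inf\big\{k\ge1:\ \|\nu P^k-\Pi\|\le\tfrac1{10}
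\textrm{ for all laws }\nu\le2\Pi\big\}\ ,\\
\cost(P)=\mix(P)\,\Exp[n]\ .
\end{gather*}
To express the precision of the tuning, we run the sampler when the true
parameter is $s\kappa$, with $s\in[1,1+\delta]$. The target, the gradient and the
selection rule use the true parameter. In particular $Z$ becomes $s^2Z$, and
$\omega_p$ becomes $\omega_p(s)=(1+s^2z_p)^{1/2}$. The law of the plan may depend
on $\kappa,\ell,\delta$, but not on $s$. We call the resulting kernel $P_s$.

\begin{thm}
\label{thm:main}
Let $\Lambda\ge8$ and $0\le\delta\le1/2$, and set
$\Gamma=\sqrt\Lambda+\Lambda/\log(1/\delta)$, the second term being zero if
$\delta=0$.
\begin{itemize}
\item[(i)] Every polynomial sampler with $m=2$, and so every splitting HMC
algorithm, satisfies $\sup_{s\in[1,1+\delta]}\cost(P_s)\ge c\,\Gamma$.
\item[(ii)] There is a splitting HMC algorithm, with positive kick times and
rotation angles in $(0,\pi)$, which uses at most $C\,\Gamma$ kicks per iteration
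and has $\mix(P_s)\le C$ for all $s\in[1,1+\delta]$.
\end{itemize}
\end{thm}

\begin{rem}
For fixed $\kappa$, the optimal cost is of order $\ell$ when $\delta>0$ is fixed.
It is of order $\ell/\log\ell$ when $\delta=\ell^{-1/2}$, the usual size of the
statistical error in $\kappa$, and of order $\sqrt\ell$ when
$\delta\le e^{-\sqrt\ell}$. Part (i) also bounds the worst-case cost of splitting
HMC, with a common tuning, over any class of diffusion bridges that contains these
OU bridges.
\end{rem}

\section{A Lower Bound for Polynomial Samplers}
\label{sec:lower}

Fix one candidate in (\ref{eq:cand}) and omit its index. In stationarity its
standardised co-ordinates are independent $N(0,F(s^2z_p))$, where:
\begin{equation*}
F(z)=A(z)^2+(1+z)D(z)\ ,\quad D(z)=\sum_jB_j(z)^2\ .
\end{equation*}
We set $R=1+(F-1)^2$ and $\Sigma(s)=\sum_p\log R(s^2z_p)$. Let $\alpha$ be the
probability of selecting this candidate, given the plan. The law of the candidate,
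restricted to the event that it is selected, is bounded by its unrestricted law.
By invariance it is also bounded by the target. Proposition \ref{prop:aff} gives:
\begin{equation}
\label{eq:alpha}
\alpha\le e^{-\Sigma(s)/32}\ .
\end{equation}
In particular, a candidate with $F(0)\neq1$ is never selected. We discard all such
candidates. Then $R(0)=1$ and $R\ge1$ on $\R$, so we can write:
\begin{equation*}
R(z)=\prod_{j=1}^{N}(1-w_j^2z)\ ,\quad \im w_j>0\ ,\quad N\le 6n\ ,
\end{equation*}
and define $\tau=\sum_j\im w_j$.

The number $\tau$ plays the role of the duration of a trajectory. Part (i) below
says that it bounds the angle through which the fine scales of the path are
turned. Parts (ii) and (iii) say that a long duration requires either a high
degree or, by (\ref{eq:alpha}), a small probability of selection.

\begin{prop}
\label{prop:tau}
For a candidate with $F(0)=1$:
\begin{itemize}
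\item[(i)] $D(0)\le3\tau^2$.
\item[(ii)] $\Lambda\tau\le\Sigma(1)+Cn^2$.
\item[(iii)] $\Lambda\tau\le\Sigma(s)+Cn+\Delta(s)$ for $s\ge1$. Here
$\Delta\ge0$ is a function whose average satisfies
$\delta^{-1}\int_1^{1+\delta}e^{\Delta(s)/(12n)}ds\le C/\delta$ for
$0<\delta\le1/2$.
\end{itemize}
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{thm}
\label{thm:lower}
For $\Lambda\ge8$ and $0<\delta\le1/2$, every polynomial sampler satisfies:
\begin{gather*}
\mix(P_1)\;\Exp\,[\,n+\sqrt{\log m}\,]\ge c\sqrt\Lambda\ ,\\
\sup_{s\in[1,1+\delta]}\mix(P_s)\;\Exp\,[\,n\log(m/\delta)\,]\ge c\,\Lambda\ .
\end{gather*}
\end{thm}
\begin{proof}
Fix $s$. Let $\xi,\eta$ be independent $N(0,1)$, let $\bar\xi$ be the median of
$|\xi|$, and put $\mathcal{S}_p=\{x:|\xi_p|\le\bar\xi\}$. Let $q_p$ be the
stationary probability of a transition from $\mathcal{S}_p$ to its complement.
Started from the target conditioned on $\mathcal{S}_p$, the chain leaves this set
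within $k$ steps with probability at most $2kq_p$. Mixing requires this to be at
least $2/5$. Thus $1/\mix(P_s)\le5q_p$ for every $p$.

Condition on the plan. The blocks formed by the $p$th co-ordinates of
$x,v_1,v_2,\ldots$ are independent over $p$. The event that candidate $i$ is
selected can be approximated in probability by events involving only finitely many
blocks and the auxiliary randomness. It is therefore asymptotically independent of
the $p$th block. Since $z_p\to0$, dominated convergence over plans gives:
\begin{equation}
\label{eq:limit}
\lim_{p\to\infty}q_p=\Exp\sum_i\alpha_i\,
\Prob\big[\,|\xi|\le\bar\xi<|A_i(0)\,\xi+D_i(0)^{1/2}\eta|\,\big]\ .
\end{equation}
As $|A_i(0)|\le1$, the last event forces $|\xi|$ to lie in
$(\bar\xi-D_i(0)^{1/2}|\eta|,\bar\xi\,]$. Its probability is thus at most
$D_i(0)^{1/2}\le2\tau_i$. We obtain:
\begin{equation}
\label{eq:flow}
\frac1{\mix(P_s)}\le10\,\Exp\,\Big[\,1\wedge\sum_i\alpha_i\tau_i\,\Big]\ .
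\end{equation}
By (\ref{eq:alpha}),
$\sum_i\alpha_i\Sigma_i(s)\le32\sum_i\alpha_i\log(1/\alpha_i)\le32\log m$.

For $s=1$, Proposition \ref{prop:tau}(ii) now gives
$\Lambda\sum_i\alpha_i\tau_i\le C(n^2+\log m)$. The first claim follows from
(\ref{eq:flow}) and $1\wedge y\le\sqrt y$.

For general $s$, Proposition \ref{prop:tau}(iii) gives
\begin{equation*}
\Lambda\sum_i\alpha_i\tau_i\le32\log m+Cn+\max_i\Delta_i(s)\ .
\end{equation*}
By Jensen's inequality, the average of $\max_i\Delta_i(s)$ over $[1,1+\delta]$ is
at most $12n\log(Cm/\delta)$. Insert the last display in (\ref{eq:flow}) and
average the right side over $s$ to get the second claim.
\end{proof}

Taking $m=2$ proves Theorem \ref{thm:main}(i).

\section{Integrators that Attain the Bound}
\label{sec:upper}

\subsection{A Criterion for Mixing}

An integrator does not have to follow the Hamiltonian flow. It is enough that it
nearly rotates each mode, through an angle that is not always close to a multiple
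of $\pi$.

\begin{prop}
\label{prop:mix}
Let $P$ be a splitting HMC kernel and $\beta\in(0,1]$. Suppose there are angles
$\varphi_p$, depending measurably on the integrator, such that
$\sum_p\|M_p-\Rot_{\varphi_p}\|\le\epsilon$ a.s.\@ and
$\Prob\,[\,|\sin\varphi_p|\ge\beta\,]\ge\beta$ for every $p$. Then for all laws
$\nu\le w\,\Pi$ and all $k\ge1$:
\begin{equation*}
\|\nu P^k-\Pi\|\le\sqrt w\,(1-\beta^3/2)^k+C\,w\,k\,\epsilon/\beta\ .
\end{equation*}
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Prescribing the Error of an Integrator}

Let $b$ be an odd real polynomial. There is a unique polynomial $a$ with $a(0)=1$,
all zeros in the open upper half-plane, and $|a|^2=1+b^2$ on $\R$. We call the
continuous argument $\varphi$ of $a$ on $\R$, with $\varphi(0)=0$, the
\emph{phase} of $b$. The next result adapts ladder synthesis \cite{Darl} to kicks
and rotations.

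\begin{prop}
\label{prop:synth}
Let $b$ be an odd real polynomial of degree $N\equiv3\pmod4$, with $b(1)=0$ and
phase $\varphi$. There is a splitting integrator with $(N+1)/2$ kicks, positive
kick times and rotation angles in $(0,\pi)$, such that for every $s>0$ and every
$p$:
\begin{equation*}
\|M_p-\Rot_{\varphi(\omega_p(s))}\|\le2\,|b(\omega_p(s))|\ .
\end{equation*}
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

We choose $b$ to be small throughout the band $[0,\omega_K]$ and to have multiple
zeros at $\omega_1,\ldots,\omega_K$. For an integer $1\le K\le\sqrt\Lambda$, set:
\begin{equation*}
\Omega=\omega_K\ ,\quad y_q=\omega_q/\Omega\ ,\quad
k_q=\lceil\log(eK/q)\rceil\ ,\quad \mu=2\lceil\Lambda/K^2\rceil\ .
\end{equation*}
For $0\le t\le\mu K$, define $b_t(\omega)=f_t(\omega/\Omega)$, where:
\begin{equation}
\label{eq:design}
f_t(y)=e^{t}\,y\,(y^2-\Omega^{-2})\,\gamma(y)^{\mu}\ ,\quad
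\gamma(y)=\Big(\frac ye\Big)^{2K}\prod_{q=1}^{K}\Big(1-\frac{y^2}{y_q^2}\Big)^{k_q}.
\end{equation}
Since $\mu$ is even, Proposition \ref{prop:synth} applies to $b_t$. We write
$\Psi^{K,t}$ for the integrator and $\varphi_t$ for the phase. Randomising $t$ will
prevent resonance.

\begin{prop}
\label{prop:design}
There are absolute constants $K_0$, $Y\ge2$ and $\beta_0>0$ such that the
following hold for $K_0\le K\le\sqrt\Lambda$ and $1\le s\le1+e^{-14K}$.
\begin{itemize}
\item[(i)] For all $t\in[0,\mu K]$, the integrator $\Psi^{K,t}$ has at most
$20\Lambda/K$ kicks, and $2\sum_p|b_t(\omega_p(s))|\le e^{-\sqrt\Lambda}$.
\item[(ii)] If $\omega_p(s)\le\omega_K/2$ or $\omega_p\ge2Y\omega_K$, then
$\Prob\,[\,|\sin\varphi_t(\omega_p(s))|\ge\beta_0\,]\ge1/2$ for $t$ uniform on
$[0,\mu K]$.
\end{itemize}
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

Part (ii) leaves out the frequencies near the edge of the band. We cover them by
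using two values of $K$.

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Put $K=\lfloor\sqrt\Lambda\wedge\frac1{14}\log(1/\delta)\rfloor$ and
$K'=\lfloor K/(16Y)\rfloor$.

Suppose first that $K'\ge K_0$. At each iteration choose $K$ or $K'$ with equal
probability, and use the corresponding integrator with uniform $t$. It has at most
$20\Lambda/K'\le C\Gamma$ kicks. We have $\omega_{K'}/\omega_K\ge K/(2K')\ge8Y$.
Hence every $p$ satisfies either $\omega_p\ge2Y\omega_K$ or
$\omega_p(s)\le4Y\omega_K\le\omega_{K'}/2$. Propositions \ref{prop:synth} and
\ref{prop:design} allow us to apply Proposition \ref{prop:mix} to $P_s$, with
$\beta=\beta_0\wedge\frac14$ and $\epsilon=e^{-\sqrt\Lambda}\le e^{-K_0}$.
Enlarging the absolute constant $K_0$ if necessary, we get $\mix(P_s)\le C$.

If $K'<K_0$, then $\Lambda\le C\Gamma$, and it suffices to randomise the number of
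equal steps, as in \cite{Mack,AGS}. Use $\Psi_h^I$ with $h=h_0/\Lambda$, where
$h_0\le1/2$, and with $I$ uniform on $\{1,\ldots,J\}$, where
$J=\lceil2/\sin h^*\rceil$. For $s\le3/2$, formula (\ref{eq:lf}) holds with
$s^2z_p$ in place of $z_p$, and $h^*\le\theta_p\le\pi/3$. Therefore:
\begin{equation*}
\sum_p\|M_p-\Rot_{I\theta_p}\|\le\sum_p(a_p-1)\le Ch_0^2\ ,\quad
\Exp\sin^2(I\theta_p)\ge\frac12-\frac1{2J\sin\theta_p}\ge\frac14\ .
\end{equation*}
Proposition \ref{prop:mix} applies with $\beta=1/8$. A small absolute $h_0$ gives
$\mix(P_s)\le C$, with at most $J+1\le C\Lambda$ kicks.
\end{proof}

\begin{rem}
There is no conflict with the stability theorem of \cite{CSS}. That result
concerns a whole interval of frequencies. Above $\omega_K$, our integrators are
required to behave well only on very short intervals around
$\omega_1,\ldots,\omega_K$.
\end{rem}

\section{Advanced HMC with a Fixed Number of Equal Steps}
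\label{sec:equal}

We return to the algorithm of \cite{BKP}, with known $\kappa$. Let $P_{h,I}$ be the
kernel with deterministic integrator $\Psi_h^I$, which has $I+1$ kicks, and let
$T=Ih^*$. A short duration $T$ moves the fine scales slowly. A long one brings some
angle $I\theta_p$ close to a multiple of $\pi$. The two effects balance when $T$ is
of order $\Lambda^{-1/2}$.

\begin{thm}
\label{thm:equal}
For $\Lambda\ge8$:
\begin{equation*}
c\,\Lambda^{3/2}\le\inf_{h>0,\,I\ge1}\cost(P_{h,I})\le C\,\Lambda^{3/2}\ .
\end{equation*}
Moreover, $\cost(P_{h,I})\ge c\,\Lambda^3\min\{T^3,1/T\}$ whenever $h\Lambda\le4$.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{rem}
The scaling in \cite[Proposition 4.2]{BKP} has $h\Lambda<2$ and a duration tending
to a positive constant. Its cost is therefore at least of order $\ell^3$. This
agrees with the bound on the acceptance probability proved there: proposals are
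accepted, but some $|\xi_p|$ hardly changes. The informal argument of \cite{BKP}
follows the path on a fixed window, to which a single mode contributes little.
\end{rem}

\section{Discussion - Open Directions}
\label{sec:disc}

For the OU bridge, the order $\mathcal{O}(\ell)$ proposed in \cite{BKP} holds from
a warm start once the number of steps is randomised and the step-size is a small
multiple of $1/\ell$. No splitting integrator improves this order at a fixed
positive tolerance. Finer tuning improves it at the rate (\ref{eq:order}). The
scope of these results suggests some further questions.

\begin{itemize}
\item The lower bound concerns samplers built from Brownian bridge draws and the
map $\Cov\nabla\Phi$. It says nothing about other preconditioners, and the OU bridge
itself can of course be sampled directly. Theorem \ref{thm:lower} permits
adaptation to the current path only through a choice among finitely many
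candidates. We do not know whether $\sqrt\ell$ remains optimal when the
coefficients may be arbitrary functions of the inner products of previously
computed paths.
\item The integrators $\Psi^{K,t}$ show that the lower bound is sharp. They are
tied to a known spectrum and we have not analysed rounding errors, so we do not
put them forward as practical methods.
\item We do not know whether a splitting integrator tuned exactly to a single
nonlinear drift can have cost $o(\ell)$.
\end{itemize}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:tau}]
Put $G(y)=\prod_j(1-w_jy)$. The collection $\{w_j\}$ is invariant under
$w\mapsto-\bar w$, so $|G(y)|^2=R(y^2)\ge1$ for real $y$. The zeros of $G$ lie in
the open lower half-plane. Poisson's formula gives, for $r>0$:
\begin{equation*}
\frac{\log|G(ir)|}{r}=\frac1\pi\int_\R\frac{\log|G(y)|}{y^2+r^2}\,dy\ .
\end{equation*}
The right side is non-increasing in $r$, and the left side tends to $\tau$ as
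$r\downarrow0$. Thus $|G(ir)|\le e^{\tau r}$. Now
$|1-irw|^2=1+2r\im w+r^2|w|^2$. This is at least $1+r^2|w|^2$, and it bounds
$|(1-wy)(1+\bar wy)|$ whenever $|y|=r$. Taking products over $j$:
\begin{equation}
\label{eq:key}
\sum_j\log(1+r^2|w_j|^2)\le2\tau r\ ,\qquad
|G(y)|\le e^{\tau|y|}\quad(y\in\mathbb{C})\ .
\end{equation}

\emph{Part (i).} For real $y$ we have $(1+y^2)D(y^2)\le F(y^2)\le\sqrt2\,|G(y)|$.
The rational function $(y+i)^2D(y^2)/G(y)$ is therefore bounded by $\sqrt2$ on $\R$
and at infinity. It has no poles in the closed upper half-plane, so the same bound
holds there. Every complex $z$ has a square root $y$ in that half-plane, where
$|y+i|\ge|y|$. Hence $|D(z)|\le\sqrt2\,e^{\tau r}/r^2$ on $|z|=r^2$, and the
maximum principle gives the same bound for $D(0)$. Take $r=2/\tau$, or let
$r\to\infty$ if $\tau=0$.

For the other two parts we may assume $N\ge1$. Put $\zeta_j=s\Lambda w_j$ and
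$d(\zeta)=1\wedge\mathrm{dist}(\zeta,\mathbb{Z}\setminus\{0\})$. We use the
elementary bound
$|\sin\pi\zeta|\ge c\,e^{\pi|\im\zeta|}\{1\wedge\mathrm{dist}(\zeta,\mathbb{Z})\}$.
Together with Euler's product it gives:
\begin{equation}
\label{eq:sine}
\prod_{p\ge1}\Big|1-\frac{\zeta^2}{p^2}\Big|=\Big|\frac{\sin\pi\zeta}{\pi\zeta}\Big|
\ge\frac{c\,e^{\pi|\im\zeta|}\,d(\zeta)}{(1+|\zeta|^2)^{1/2}}\ .
\end{equation}

\emph{Part (iii).} Set $\Delta(s)=\sum_j\log(1/d(\zeta_j))$. Sum the logarithm of
(\ref{eq:sine}) over the $\zeta_j$, and use (\ref{eq:key}) with $r=s\Lambda$:
\begin{equation*}
\Sigma(s)\ge(\pi-1)\,s\Lambda\tau-CN-\Delta(s)\ .
\end{equation*}
It remains to bound the average. Let $s$ be uniform on $[1,1+\delta]$, let
$u=\Lambda|\operatorname{Re}w_j|$ and let $\epsilon\le1/4$. If
$d(\zeta_j)\le\epsilon$, then $su$ is within $\epsilon$ of a positive integer, so
$u\ge1/2$. At most $\delta u+2$ integers can occur. Consequently:
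\begin{equation*}
\Prob\,[\,d(\zeta_j)\le\epsilon\,]\le
2\epsilon\,\frac{\delta u+2}{\delta u}\le\frac{10\epsilon}{\delta}\ .
\end{equation*}
The final bound is trivial for $\epsilon>1/4$. It follows that
$\Exp\,d(\zeta_j)^{-1/2}\le C/\delta$. By the arithmetic-geometric mean inequality,
$e^{\Delta/(12n)}\le e^{\Delta/(2N)}\le N^{-1}\sum_jd(\zeta_j)^{-1/2}$, which gives
the claim.

\emph{Part (ii).} Take $s=1$. Let $p_j$ be a positive integer nearest to
$|\operatorname{Re}\zeta_j|$, and let $\mathcal{B}=\{p_1,\ldots,p_N\}$. As $R\ge1$,
deleting the modes in $\mathcal{B}$ can only decrease $\Sigma(1)$. Considering the
cases $d(\zeta_j)=1$ and $d(\zeta_j)<1$ separately, we see that
$|1-\zeta_j^2/p_j^2|\le3\,d(\zeta_j)(1+|\zeta_j|^2/p_j^2)$. Since
$|\mathcal{B}|\le N$:
\begin{equation*}
\prod_{p\in\mathcal{B}}\Big|1-\frac{\zeta_j^2}{p^2}\Big|
\le3\,d(\zeta_j)\prod_{p=1}^N\Big(1+\frac{|\zeta_j|^2}{p^2}\Big)
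\le3\,d(\zeta_j)\,(2e)^{2N}\Big(1+\frac{|\zeta_j|^2}{4N^2}\Big)^{N}.
\end{equation*}
The last step uses $\prod_{p\le N}(2N/p)\le(2e)^N$. Divide (\ref{eq:sine}) by this
bound, so that $d(\zeta_j)$ cancels. Then take logarithms, sum over $j$, and apply
(\ref{eq:key}) with $r=\Lambda$ and $r=\Lambda/(2N)$. The result is
$\Sigma(1)\ge(\pi-2)\Lambda\tau-CN^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
We may assume $\epsilon\le\beta/2$. Measure the distance between two kernels by
their total variation distance, averaged over a stationary starting point. Fix the
integrator and write $\epsilon_p=\|M_p-\Rot_{\varphi_p}\|$. The proposal kernel is a
product $\bigotimes_pQ_p$. Its distance from the adjusted kernel is at most
$\Exp|\Delta H|\le C\epsilon$.

Define a kernel $\bar P_p$ on $\R$ as follows. If $|\sin\varphi_p|\ge\beta$, let
$\bar P_p(\xi,\cdot)=N(\xi\cos\varphi_p,\sin^2\varphi_p)$. Otherwise, let
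$\bar P_p$ be one-dimensional HMC with matrix $M_p$ and its own accept/reject step.
In both cases $\bar P_p$ preserves $N(0,1)$ and is within $C\epsilon_p/\beta$ of
$Q_p$. In the first case this follows by comparing means and standard deviations,
and in the second by bounding the energy error. Let $\bar P$ be the average of
$\bigotimes_p\bar P_p$ over the integrator. Then $\bar P$ preserves $\Pi$ and is
within $C\epsilon/\beta$ of $P$. As $\nu P^j\le w\Pi$ for every $j$, telescoping
gives $\|\nu P^k-\nu\bar P^k\|\le Cwk\epsilon/\beta$.

Let $L_0^2$ denote mean-zero square-integrable functions. The space $L^2_0(\Pi)$ is
the orthogonal sum of the spaces $\bigotimes_{p\in J}L_0^2(N(0,1))$ over finite
non-empty sets $J$. Every product kernel above preserves each summand. Fix $J$ and
any $p\in J$. The norm of $\bar P_p$ on $L_0^2$ equals $|\cos\varphi_p|$ when
$|\sin\varphi_p|\ge\beta$, and all factors have norm at most one. So the norm of
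$\bar P$ on this summand is at most
$1-\beta(1-\sqrt{1-\beta^2})\le1-\beta^3/2$. The same bound then holds on
$L_0^2(\Pi)$, whence $\|\nu\bar P^k-\Pi\|\le\sqrt w\,(1-\beta^3/2)^k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:synth}]
The zeros of $a$ are symmetric under $\zeta\mapsto-\bar\zeta$. Thus $a=A+iq$ with
real polynomials $A$ even and $q$ odd. The leading coefficients of $q$ and $b$ agree
up to sign. Changing the sign of $b$ if necessary, we have $\deg(q+b)\le N-2$ and
$\deg(q-b)=N$. Put:
\begin{equation*}
M(\omega)=\mat{A}{q+b}{-q+b}{A}=\sqrt{1+b^2}\;\Rot_{\varphi}+b\mat0110 .
\end{equation*}
Then $\det M=1$ and $\|M-\Rot_\varphi\|\le2|b|$. We show that $M(\omega)$ is the
standardised matrix of a splitting integrator on a mode of frequency $\omega$.

\emph{Factorisation into shears.} The function $b/a$ is bounded and analytic on
the closed lower half-plane, and has modulus less than one on $\R$. By the maximum
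principle, $a-ib=A+i(q-b)$ has no zeros in that half-plane. As a polynomial in
$\sigma=i\omega$ it is real, of degree $N$, with all zeros in the open left
half-plane. Write it as $h_N+h_{N-1}$, the sum of its odd and even parts. Routh's
theorem \cite[Chapter XV]{Gant} states that, for such a polynomial, Euclid's
algorithm takes the form
\begin{equation*}
h_k=t_{N+1-k}\,\sigma\,h_{k-1}+h_{k-2}\ ,\quad k=N,\ldots,1\ ,
\end{equation*}
with $\deg h_k=k$, $h_{-1}=0$ and all $t_j>0$. Here $h_0=a(0)=1$. Equivalently, $M$
has the same first column as:
\begin{equation*}
M'=\mathsf{K}_{t_1}\mathsf{D}_{t_2}\mathsf{K}_{t_3}\cdots\mathsf{K}_{t_N}\ ,\quad
\mathsf{K}_t=\mat10{-t\omega}1,\quad \mathsf{D}_t=\mat1{t\omega}01 .
\end{equation*}
Both matrices have determinant one, so their second columns differ by a polynomial
multiple of the first. Their upper right entries have degree at most $N-2$, while
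$\deg A=N-1$. Hence $M=M'$.

Let $\hat X$ be the matrix $X$ with its diagonal entries exchanged. This operation
reverses products and fixes $M$, all unit triangular matrices and all rotations.
Uniqueness of the quotients in Euclid's algorithm gives $t_j=t_{N+1-j}$.

\emph{Conversion to kicks and rotations.} Undo the standardisation by conjugating
with $\mathrm{diag}(\omega,1)$, and put $z=\omega^2-1$. The factors become:
\begin{equation*}
\mathsf{K}_t=\mat10{-t}1\Xi_t\ ,\quad \Xi_t=\mat10{-tz}1,\quad
\mathsf{D}_t=\mat1t01 .
\end{equation*}
As $N\equiv3\pmod4$, the middle factor is some $\mathsf{D}_{t_*}$. The product is
$\hat V\mathsf{D}_{t_*}V$, where $V$ collects the factors to the right of the
middle one.

We claim that $V=LU$. Here $U$ is a product of kicks with positive times and
rotations with angles in $(0,\pi)$, and $L$ is a constant lower triangular matrix
with diagonal $(r,1/r)$ for some $r>0$. Build $V$ from the right. A factor
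$\mathsf{K}_t$ preserves this form because $\Xi_tL=L\,\Xi_{tr^2}$. For a factor
$\mathsf{D}_t$, Gram-Schmidt on the rows gives $\mathsf{D}_tL=L'\Rot_\theta$, with
$L'$ of the same type as $L$. The upper right entry is $t/r>0$, so we can take
$\theta\in(0,\pi)$. This proves the claim.

The whole product is now $\hat U(\hat L\mathsf{D}_{t_*}L)U$. At $z=0$ it is a
rotation, because $b(1)=0$, and so is $U$. The constant matrix in brackets is
therefore a rotation. Its upper right entry is $t_*/r^2>0$, so its angle can be
taken in $(0,\pi)$. We have obtained a palindromic composition with $(N+1)/2$ kicks,
whose times depend only on $b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
Throughout, $K$ exceeds a large absolute constant, and all estimates are uniform in
$\Lambda$, $s$ and $t$. For $q\le K$:
\begin{equation}
\label{eq:nodes}
1\le y_q\le\frac Kq\ ,\quad \frac1{y_{q+1}}-\frac1{y_q}\ge\frac1{3K}\ ,\quad
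\sum_{q\le K}k_q\le3K\ ,\quad \sum_{q\le K}k_q^2\le10K\ .
\end{equation}
The second bound follows by differentiating
$q\mapsto\Omega q/(q^2+\Lambda^2)^{1/2}$, using $\Omega\ge\Lambda/K$ and
$K+1\le\Lambda$. The sums are bounded by integrating $2+\log(1/x)$ and its square
over $(0,1)$. In particular, $y_1,\ldots,y_K$ are also $1/(3K)$-separated.

The degree of $f_t$ satisfies $N\le3+8\mu K\le10\mu K$. Also
$2\Lambda/K\le\mu K\le4\Lambda/K$. This gives the bound on the number of kicks, and
shows that $\mu K\ge\max\{\Omega,2K,2\sqrt\Lambda\}$.

\emph{Step 1: size of $f_t$.} Set $r_0=K^{-6}$ and $r_1=e^{-12K}$. We show that, for
an absolute constant $Y\ge2$:
\begin{itemize}
\item[(a)] $|f_t(y)|\le e^{-\mu K}|y^2-\Omega^{-2}|\le e^{-\mu K}$ for
$y\in[0,1]$;
\item[(b)] $|f_t(y)|\le e^{-\mu K}$ for complex $y$ with $|y-y_p|\le r_1$ for some
$p\le K$;
\item[(c)] $|f_t(y)|\ge y^K$ for real $y\ge Y$ at distance at least $r_0$ from
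$y_1,\ldots,y_K$.
\end{itemize}
Statement (a) follows from $|\gamma|\le e^{-2K}$ on $[0,1]$.

In (b) we have $|y|\le2K/p$. So $|y/e|^2$ and every $|1-y^2/y_q^2|$ are at most
$5K^2/p^2\le e^{2k_p}$. There are at most $4K$ such factors in $\gamma$, and $k_p$
of them equal $|1-y^2/y_p^2|\le3r_1$. Thus
$|\gamma(y)|\le(3r_1e^{8K})^{k_p}\le e^{-3K}$. Since
$|y(y^2-\Omega^{-2})|\le10K^3\le e^K$, (b) follows.

In (c), each $|1-y^2/y_q^2|$ is at least $|1-y/y_q|$. This in turn is at least
$r_0/K$ and at least $|1/y-1/y_q|$. Order the indices by increasing
$|1/y-1/y_q|$. By (\ref{eq:nodes}), the $(j+1)$th of these distances is at least
$j/(6K)$. Use the bound $r_0/K$ for the first index and Cauchy-Schwarz for the
others:
\begin{equation*}
-\sum_qk_q\log\Big|1-\frac{y^2}{y_q^2}\Big|\le7(2+\log K)\log K
+\Big(10K\sum_{j=1}^{K}\log^2\frac{6K}j\Big)^{1/2}\le CK\ .
\end{equation*}
Hence $|\gamma(y)|\ge y^{2K}Y^{-K}$ for a suitable absolute $Y\ge2$, which proves (c).

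\emph{Step 2: proof of (i).} Put $u=\omega_p(s)/\Omega$, so that
$y_p\le u\le sy_p$. For $p\le K$ we have $|u-y_p|\le e^{-13K}$, and (b) applies. For
$p>K$, (\ref{eq:nodes}) gives $u\le1$, and (a) applies with
$0\le u^2-\Omega^{-2}\le4K^2/p^2$. Therefore
$2\sum_p|b_t(\omega_p(s))|\le10Ke^{-\mu K}\le e^{-\sqrt\Lambda}$.

\emph{Step 3: derivative of the phase.} Integrating $\log a(\Omega y)/(y^2-u^2)$
around the lower half-plane gives Bode's relation \cite{Bode}:
\begin{equation*}
\varphi_t(\Omega u)=\frac u\pi\;\mathrm{p.v.}\!\int_0^\infty
\frac{\log(1+f_t(y)^2)}{y^2-u^2}\,dy\ .
\end{equation*}
The principal value of $\int_0^\infty(y^2-u^2)^{-1}dy$ is zero. We may thus subtract
from the numerator its value at $u$, and then differentiate under the integral.
With $g=1/(1+f_t^2)$, we obtain $\partial_t\varphi_t(\Omega u)=2uW/\pi$, where:
\begin{equation}
\label{eq:W}
W=\int_0^\infty\frac{g(u)-g(y)}{y^2-u^2}\,dy
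=\mathrm{p.v.}\!\int_0^\infty\frac{g(y)}{u^2-y^2}\,dy\ .
\end{equation}

\emph{Step 4: the case $u\le1/2$.} We use the first integral in (\ref{eq:W}). The
function $f_t^2$ is a polynomial of degree $N$ in $y^2$. By (a) and Markov's
inequality for derivatives of polynomials, the range $[0,1]$ contributes at most
$2N^2e^{-2\mu K}$ in modulus. This tends to zero as $K\to\infty$, and so does
$1-g(u)$. By (c), $g\le1/2$ on $[Y,2Y]$ outside a set of length $2Kr_0$. Hence:
\begin{equation*}
\frac1{16Y}\le\int_1^\infty\frac{1-g(y)}{y^2-u^2}\,dy\le\frac43\ .
\end{equation*}
So $cu\le\partial_t\varphi_t(\Omega u)\le Cu$. As $u\ge1/\Omega$, we have
$u\mu K\ge1$. Proposition \ref{prop:phase} now gives (ii) in this case, for a small
absolute $\beta_0$.

\emph{Step 5: the case $y_p\ge2Y$.} Here $p\le K$ and $2Y\le u\le2K$. We use the
second integral in (\ref{eq:W}). Since $0<g\le1$, and $g\ge1/2$ on $[0,1]$, the
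range $[0,Y]$ contributes between $1/(2u^2)$ and $2Y/u^2$. We show that the rest is
$\mathcal{O}(K^{-4})$, which is negligible in comparison.

Consider first $y\ge Y$ with $|y-u|>2r_0$, and note that $|u^2-y^2|\ge|u-y|$. The
points covered by (c) contribute at most
$r_0^{-1}\int_2^\infty y^{-2K}dy=\mathcal{O}(K^{-4})$. The other points lie within
$r_0$ of some $y_q$ with $q\ne p$. They have total length at most $2Kr_0$ and satisfy
$|u-y|\ge1/(4K)$, so they contribute at most $8K^{-4}$.

By partial fractions, the range $|y-u|\le2r_0$ contributes $\mathcal{O}(r_0)$ plus
\begin{equation}
\label{eq:near}
\frac1{2u}\int_0^{2r_0}\{g(u-r)-g(u+r)\}\,\frac{dr}r\ .
\end{equation}
On $|y-u|\le r_1/2$, statement (b) and Cauchy's estimate give
$|g'|\le2|f_tf_t'|\le8e^{-2\mu K}/r_1$. The part $r\le r_1/2$ of (\ref{eq:near}) is
thus $\mathcal{O}(e^{-2\mu K})$.

For $r_1/2\le r\le2r_0$, write $f_t(y)=(y-y_p)^{\mu k_p}\tilde f(y)$. The zeros of
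$\tilde f$ are at distance at least $1/(4K)$ from $[u-2r_0,u+2r_0]$. So
$|\tilde f'/\tilde f|\le4KN\le40\mu K^2$ on this interval. Also
$|u-y_p|/r\le2e^{-K}$. It follows that:
\begin{gather*}
\log|f_t(u\pm r)|=\log|\tilde f(u)|+\mu k_p\,(\log r+\vartheta_\pm)\ ,\\
|\vartheta_\pm|\le\vartheta:=4e^{-K}+80K^2r_0\ .
\end{gather*}
Both values $g(u\pm r)$ therefore lie between $\Theta(\log r+\vartheta)$ and
$\Theta(\log r-\vartheta)$, where $\Theta(x)=1/(1+\tilde f(u)^2e^{2\mu k_px})$
decreases from one to zero. This part of the integral in (\ref{eq:near}) has modulus
at most
\begin{equation*}
\int_\R\{\Theta(x-\vartheta)-\Theta(x+\vartheta)\}\,dx=2\vartheta
=\mathcal{O}(K^{-4})\ .
\end{equation*}
We conclude that $c/u\le\partial_t\varphi_t(\Omega u)\le C/u$. As $\mu K/u\ge1$,
Proposition \ref{prop:phase} again gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
Write $P=P_{h,I}$ and $\varrho=\Lambda\sin(h^*/2)$. Then:
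\begin{equation*}
\varrho\le h\Lambda/2\ ,\qquad T\Lambda/\pi\le I\varrho\le T\Lambda/2\ .
\end{equation*}

\emph{Lower bounds.} Since the cost is at least one, we may assume
$\Lambda\ge160^2$. Let $f=\cos(3\xi_p)$, and let
$\mathcal{E}_p=\frac12\Exp\,(f(X_1)-f(X_0))^2$ for the stationary chain $(X_k)$. The
function $f$ has mean $e^{-9/2}$ and variance greater than $0.49$. Reversibility
and the inequality $1-x^k\le k(1-x)$ on $[-1,1]$ give
\begin{equation*}
\mathrm{Cov}(f(X_0),f(X_k))\ge0.49-k\,\mathcal{E}_p\ .
\end{equation*}
The law with density proportional to $1+f$ is bounded by $2\Pi$. So the covariance
is at most $(1+e^{-9/2})/5$ at $k=\mix(P)$. Thus:
\begin{equation}
\label{eq:dir}
\mix(P)\ge1/(4\,\mathcal{E}_p)\quad\textrm{for every }p\ .
\end{equation}

Suppose that $\varrho>2$. For $p\le\varrho/2$ the diagonal entry of $\Psi_h$ is at
most $-7$. That of $\Psi_h^I$ is the $I$th Chebyshev polynomial of this number, so
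its modulus is at least $7^I$. By (\ref{eq:alpha}), the mean acceptance probability
satisfies $\alpha\le e^{-cI\varrho}$. As $p\to\infty$ we have $M_p\to\Rot_T$. The
asymptotic independence used in (\ref{eq:limit}) gives:
\begin{equation*}
\lim_p\mathcal{E}_p\le C\alpha T^2\le Ce^{-cI\varrho}(I\varrho)^2/\Lambda^2
\le C/\Lambda^2\ .
\end{equation*}
So the cost is at least $c\Lambda^2$.

Now suppose that $\varrho\le2$, which includes the case $h\Lambda\le4$. Then
$I\ge T\Lambda/(2\pi)$. For $p\ge8$, formula (\ref{eq:lf}) holds with $a_p\le2$ and
$I\theta_p=\varphi(p)$, where:
\begin{equation*}
\varphi(u)=2I\arcsin\big(\varrho\sqrt{\Lambda^{-2}+u^{-2}}\,\big)\ .
\end{equation*}
As $f$ is even and Lipschitz in $\xi_p$, and a rejection contributes zero, we get
$\mathcal{E}_p\le C\sin^2\varphi(p)$.

If $T\le\Lambda^{-1/2}$, let $p\to\infty$ in (\ref{eq:dir}). The cost is at least
$cI/T^2\ge c\Lambda^{3/2}\ge c(T\Lambda)^3$.

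If $T>\Lambda^{-1/2}$, put $U=\Lambda(T\wedge1)/20\ge8$. On $[U,2U]$ we have
$I\varrho/u^2\le-\varphi'(u)\le3I\varrho/u^2$. So $\varphi$ varies there by at least
$I\varrho/(2U)\ge10/\pi>\pi$, and it passes through a multiple of $\pi$. An integer
$p\in[U,2U]$ within distance one of that point has
$|\sin\varphi(p)|\le3I\varrho/U^2$. By (\ref{eq:dir}):
\begin{equation*}
\cost(P)\ge c\,I\,\frac{U^4}{(T\Lambda)^2}\ge c\,\Lambda^3\min\{T^3,1/T\}\ .
\end{equation*}
For $T\le1$ this is at least $c\Lambda^{3/2}$. For $T>1$, combining it with
$\cost(P)\ge I\ge T\Lambda/(2\pi)$ gives $\cost(P)\ge c\Lambda^2$. Both lower bounds
follow.

\emph{Upper bound.} Take $I=\lceil\sqrt\Lambda\rceil$ and
$\varrho\in[\varrho_0,2\varrho_0]$, for a small absolute constant $\varrho_0$. Then
(\ref{eq:lf}) holds for all $p$, with $1\le a_p\le2$ and
$I\theta_p=2I\arcsin(\varrho\,\omega_p/\Lambda)$. For $p\ge\sqrt\Lambda$ this angle
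lies in $[2\varrho_0\Lambda^{-1/2},\pi/2]$. For $p<\sqrt\Lambda$ its derivative in
$\varrho$ lies between $2I\omega_p/\Lambda\ge2$ and $4I\omega_p/\Lambda$. Apply
Proposition \ref{prop:phase} and a union bound over these at most $\sqrt\Lambda$
modes. We find a value of $\varrho$ such that:
\begin{equation*}
|\sin I\theta_p|\ge\epsilon:=c\,\Lambda^{-1/2}\quad\textrm{for all }p\ .
\end{equation*}
Fix this value.

The matrix (\ref{eq:lf}) preserves $a_p^{-2}\xi_p^2+\eta_p^2$. By Cauchy-Schwarz,
the proposal satisfies $(\xi_p^\star)^2\le\xi_p^2+a_p^2\eta_p^2$. Hence:
\begin{equation*}
\Delta H=\tfrac{h^2}8\sum_pz_p\{(\xi_p^\star)^2-\xi_p^2\}
\le\tfrac{h^2}2\sum_pz_p\eta_p^2\ .
\end{equation*}
The rejection probability from every $x$ is thus at most $C\varrho_0^2\le1/8$. If two
states have standardised co-ordinates within Euclidean distance $\epsilon/2$, their
Gaussian proposals are within $1/4$ in total variation. Their transition laws under
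$P$, and hence under $P^2$, are then within $1/2$.

We finish with the standard conductance argument (see e.g.\@ \cite{ALPW}). For a
measurable set $\mathcal{S}$, put:
\begin{equation*}
\mathcal{S}_1=\{x\in\mathcal{S}:P^2(x,\mathcal{S}^c)<\tfrac14\}\ ,\quad
\mathcal{S}_2=\{x\notin\mathcal{S}:P^2(x,\mathcal{S})<\tfrac14\}\ ,
\end{equation*}
and let $\mathcal{S}_3$ be the complement of their union. The first two sets are
$\epsilon/2$-separated. The Gaussian isoperimetric inequality \cite{Borell} therefore
gives $\Pi(\mathcal{S}_3)\ge c\,\epsilon\min\{\Pi(\mathcal{S}_1),\Pi(\mathcal{S}_2)\}$.
This minimum is at least
$\min\{\Pi(\mathcal{S}),\Pi(\mathcal{S}^c)\}-\Pi(\mathcal{S}_3)$. Using reversibility:
\begin{equation*}
\int_{\mathcal{S}}P^2(x,\mathcal{S}^c)\,\Pi(dx)\ge\tfrac18\Pi(\mathcal{S}_3)
\ge c\,\epsilon\min\{\Pi(\mathcal{S}),\Pi(\mathcal{S}^c)\}\ .
\end{equation*}
A reversible kernel of conductance $\phi$ has spectral gap at least $\phi^2/8$
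\cite{LS}. So the positive operator $P^2$ has norm at most $1-c\epsilon^2$ on
$L_0^2(\Pi)$. This gives $\mix(P)\le C\Lambda$ and $\cost(P)\le C\Lambda^{3/2}$.
\end{proof}

\end{document}
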